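# Limits of Basis Expansions for Mesh Motion, with Application to Shape-Parametric Operator Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural operators for shape optimization are often posed on a reference domain that is deformed linearly in the design variables. We determine how many shapes such expansions can reach in the worst case, when the boundary displacements are prescribed and their interior extensions are arbitrary. Suppose the boundary depends affinely on $d_z$ variables in a box, and distances between boundary points vary by at most a factor $K$. In two and three dimensions, covering the box by convex sets that each admit an invertible affine expansion takes between $(cK)^{d_z}$ and $(CK)^{d_z}$ sets in the worst case. In contrast, one bi-Lipschitz expansion that is polynomial in the design variables always covers the whole box, with degree depending only on $K$. For one variable, the worst-case degree is linear in $K$ up to logarithms.

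We also treat expansions with arbitrary nonlinear coefficients. There are planar families, with $K$ polynomial in $d_z$, for which every mesh motion obeying a fixed speed bound needs exponentially many modes. If the motion also has polynomially bounded gradients, a reduced basis neural operator needs exponential rank for inverse-polynomial accuracy. This holds even though the physical solution is the same linear function on every domain.

## 1. Introduction

A surrogate for a partial differential equation (PDE) on varying geometries must compare functions defined on different domains. The usual remedy is to pull them back to a reference domain $\Omega_0$. In the Shape-DINO framework of Gong, Luo, O'Leary-Roseberry, Nicholson and Ghattas [1], the pullback uses

$$\chi_z(X)=X+\sum_{i=1}^{d_z}z_i\,\mathfrak d_i(X),\tag{1}$$

where the design $z$ ranges over a box. Maps of this form also underlie shape holomorphy results such as [2].

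A design problem often specifies $\mathfrak d_i$ only on the boundary. In [1, Section 4.1], the interior values come from linear elasticity with tunable Lamé parameters. Invertibility is ensured there by a smallness condition on the displacement gradient, which the authors describe as conservative. They list the restriction to moderate deformations among the limitations of the method.

This leaves three questions.

1. *Choice of extension.* If all the prescribed boundaries are free of self-intersections, can a better extension make (1) invertible on a fixed fraction of the box?
2. *Choice of expansion.* If not, what must be added to (1)?
3. *Effect on learning.* Can the pullback alone make a simple solution operator hard to approximate?

### 1.1 Contributions

We measure a family of boundaries by its distortion $K$, the largest factor by which the distance between two boundary points changes between designs.

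**(C1)** *Sharp limits for affine expansions.* A suitable extension always satisfies the smallness condition on the box scaled by $c/K$. For some families, no continuous extension is injective on the box scaled by $C/K$. The worst-case number of affine expansions, each serving a convex set of designs, lies between $(cK)^{d_z}$ and $(CK)^{d_z}$ (Theorems 3.1 and 3.2).

**(C2)** *Polynomial expansions of dimension-independent degree.* Adding monomials in $z$ to (1) always yields bi-Lipschitz maps on the whole box. The degree depends only on $K$. For $d_z=1$, the worst-case degree lies between $cK/\log K$ and $CK\log K$ (Corollary 3.1).

**(C3)** *Lower bounds for reduced basis architectures.* We construct planar boundary motions, linear in $z$, that force interior points to approximate ReLU functions of $z$ under every mesh motion obeying a given speed bound. This bounds the number of displacement modes from below, whatever their coefficients. Under an additional gradient bound, it also bounds from below the output rank in the universal approximation theorem [1, Theorem 3.1] (Theorem 3.3).

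### 1.2 Related Work

**Invertibility of extensions.** In the plane, harmonic extension is injective for convex targets, but can fail for nonconvex ones [3]. Shontz and Vavasis [4] analyze element reversal in linear mesh warping and remedy it with small steps. The closest negative result that we know is due to Jacobson [5]: no choice of generalized barycentric coordinates is bijective for all target polygons. There, one interpolation rule must serve every target. Our lower bounds allow arbitrary vector fields tailored to a single convex family of valid designs. Nonlinear extensions exist for individual bi-Lipschitz curves [6] and for holomorphic motions [7], but these results do not give polynomial dependence on parameters.

**Moving geometry.** Lower bounds are known for morphing graph drawings in linear steps [8] and for maintaining triangulations of moving points [9]. The principle that moving obstacles force complicated motion of the surrounding continuum is familiar from topological stirring [10]. We are not aware of earlier bounds on the degree or rank needed to extend an affine boundary motion.

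**Reduced bases for deformations.** Low-dimensional spaces of displacements are used in [11, 12, 13]. Theorem 3.3 limits such representations. Its final orthogonality step follows Barron's lower bound for linear approximation of ridge functions [14].

**Tools.** Our constructions use a Whitney-type linear extension [15], obtained by inverse distance weighting [16] against a doubling measure [17, 18]. They also use fast decreasing polynomials in the sense of [19]. These tools are classical, as is the small-step argument in Theorem 3.2(1).

### 1.3 Layout of the Paper

Section 2 formulates the problem and gives a first example. Section 3 states the main results, and Section 4 discusses their scope. The proofs are in Appendices A–C.

## 2. Formulation and Motivation

### 2.1 Boundary Families

Throughout, $d\in\{2,3\}$, and $c,C$ denote positive absolute constants unless stated otherwise. Let $\Omega_0\subset\mathbb R^d$ be a bounded, connected Lipschitz domain with boundary $\Gamma$, and let $Z=[-1,1]^{d_z}$. A *boundary family* has the form

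$$\varphi_z=\mathrm{id}+b_z,\qquad b_z=\sum_{i=1}^{d_z}z_ib_i,\qquad b_i:\Gamma\to\mathbb R^d .$$

It has *distortion at most* $K$ if

$$|\varphi_{z'}(P)-\varphi_{z'}(Q)|\le K\,|\varphi_z(P)-\varphi_z(Q)|\qquad(z,z'\in Z,\ P,Q\in\Gamma).$$

Every $\varphi_z$ is then a $K$-bi-Lipschitz embedding. Since $b_w=(\varphi_w-\varphi_{-w})/2$, we also have

$$\operatorname{Lip}(b_w\circ\varphi_z^{-1})\le K\|w\|_\infty\qquad(z\in Z,\ w\in\mathbb R^{d_z}).\tag{2}$$

### 2.2 Mesh Motions

**Definition 2.1.** A *mesh motion over* $Z'\subset Z$ is a family of continuous injective maps $\chi_z:\overline{\Omega}_0\to\mathbb R^d$, $z\in Z'$, with $\chi_z=\varphi_z$ on $\Gamma$. It has

- *degree at most $p$* if each $z\mapsto\chi_z(X)$ is a polynomial of total degree at most $p$ (it is *affine* if $p=1$);
- *$M$ modes* if $\chi_z=\mathfrak d_0+\sum_{l=1}^Ma_l(z)\mathfrak d_l$ for some vector fields $\mathfrak d_l$ and arbitrary scalar functions $a_l$;
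- *speed at most $L$* if $|\chi_z(X)-\chi_{z'}(X)|\le L\|z-z'\|_\infty$ for all $X,z,z'$.

We do not require $\chi_0=\mathrm{id}$, so the lower bounds on degree and modes allow a change of reference domain.

By invariance of domain, $\chi_z(\Omega_0)$ is a bounded component of $\mathbb R^d\setminus\varphi_z(\Gamma)$ whose boundary is all of $\varphi_z(\Gamma)$. In our examples there is exactly one such component, denoted $\Omega_z$.

### 2.3 Example: One Design Variable on a Rectangle

The first question already has a negative answer for a rectangle whose top side may move in both coordinate directions.

**Proposition 2.1.** *For every $\nu\ge4$ there is a boundary family with $d_z=1$ and distortion at most $C\nu$, given by a smooth displacement of the top side of a fixed rectangle, with the following property. If $[-\tau,\tau]\subset Z$ carries an affine mesh motion, then $\tau\le216/\nu$.*

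The displacement is $(h(\nu X_1)^2,\,h(\nu X_1))$, where $h$ consists of two bumps. The proof is in Appendix B.2.

## 3. Limits of Basis Expansions

### 3.1 Lower Bounds for Affine and Polynomial Expansions

**Theorem 3.1.** *For $d\in\{2,3\}$, $d_z\ge1$ and $K\ge9$, there is a boundary family of distortion at most $K$ with the following property. If a convex set $Z'\subset Z$ carries a mesh motion of degree at most $p$, where $p\ge1$, then*

$$\operatorname{diam}_\infty Z'\le\frac{C\,p\,\min\{p,\log(d_zK)\}}{K}.$$

*The family consists of smooth rigid obstacles translating in a fixed box. Their curvatures are bounded above, and their mutual distances are bounded below, by absolute constants.*

The proof is in Appendix A. The theorem covers elastic extension with any Lamé parameters, as well as every other continuous extension.

### 3.2 Universal Extension Results

**Theorem 3.2.** *Every boundary family of distortion at most $K$ has the following mesh motions, all consisting of bi-Lipschitz maps.*

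1. *For each $\bar z\in Z$, there is an affine motion over $\{z\in Z:\|z-\bar z\|_\infty\le c/K\}$. For $\bar z=0$ it has the form (1), and its displacement has Lipschitz constant at most $1/2$.*
2. *If $d_z=1$, there is a motion over $Z$ of degree at most $CK\log(2K)$, with $\chi_0=\mathrm{id}$.*
3. *For any $d_z$, there is a motion over $Z$ of degree at most $p(K)$, with $\chi_0=\mathrm{id}$. The number $p(K)$ depends only on $K$.*

The proof is in Appendix C.

**Corollary 3.1.** *Let $K\ge9$, and consider the worst case over boundary families of distortion at most $K$.*

1. *The least number of convex sets that cover $Z$ and each carry an affine motion lies between $(cK)^{d_z}$ and $(CK)^{d_z}$.*
2. *For $d_z=1$, the least degree of a motion over $Z$ lies between $cK/\log K$ and $CK\log K$.*

*Proof.* The upper bounds follow from Theorem 3.2. For the family in Theorem 3.1, a convex set with an affine motion has volume at most $(C/K)^{d_z}$, which gives the first lower bound. Taking $Z'=Z$ gives the second. ∎

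For fixed large $K$, splitting the box therefore has a worst-case cost exponential in $d_z$. Adding monomials needs at most $(d_z+1)^{p(K)}$ modes.

### 3.3 Reduced Basis Architectures

One might hope that learned coefficients $a_l(z)$ need far fewer modes than monomials. The next result limits this for motions of bounded speed. Speed matters in derivative-informed learning, because the derivative of a pulled-back state $\widetilde u\circ\chi_z$ contains the term $\nabla\widetilde u\cdot D_z\chi_z$.

To isolate the effect of the pullback, consider

$$-\Delta\widetilde u=0\ \text{ in }\Omega_z,\qquad \widetilde u=x_2\ \text{ on }\partial\Omega_z.\tag{3}$$

The solution is $\widetilde u(x)=x_2$ for every design, and its pullback is $u(z)=e_2\cdot\chi_z$. A reduced basis neural operator of output rank $r_u$ takes values in an affine subspace of dimension at most $r_u$.

**Theorem 3.3.** *Let $d_z\ge2$ and $k\ge1$ be integers, let $L\ge2$, and set*

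$$N=\binom{d_z-1+k}{k}-1.$$

*There are a rectangle $\Omega_0\subset\mathbb R^2$ of height $4$ and a boundary family of distortion at most $C(Lk)^6$, given by smooth displacements of the top side, with the following properties.*

1. *Some mesh motion over $Z$ has speed at most $2$ and satisfies $\operatorname{Lip}\chi_z,\ \operatorname{Lip}\chi_z^{-1}\le C(Lk)^6$.*
2. *Every mesh motion over $Z$ with speed at most $L$ needs at least $N/2$ modes.*
3. *Take any mesh motion over $Z$ with speed at most $L$ and $\operatorname{Lip}\chi_z\le\gamma_0$. Let $u$ be the pulled-back solution of (3). If a measurable map $u_\theta$ takes values in an affine subspace of $L^2(\Omega_0)$ of dimension at most $N/4$, then*

$$\frac1{|\Omega_0|}\,\mathbb E_{z\sim\mathrm{Unif}(Z)}\|u(z)-u_\theta(z)\|_{L^2(\Omega_0)}^2\ge\frac{c}{d_z\,L\,k^9\,\gamma_0^2}.$$

The proof is in Appendix B. In this example $|u|\le4$. Part 3 also bounds from below the tail of the proper orthogonal decomposition in [1, Proposition 3.1].

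For fixed $L$ and $k=d_z$, we have $N\ge2^{d_z-1}$, while the bounds in part 1 are polynomial in $d_z$. For fixed $L$ and $k$, the distortion is bounded independently of $d_z$, while the number of modes grows at least like $d_z^k$.

## 4. Conclusions

In the worst case, the range certified by the smallness condition for (1) is optimal up to a constant factor. A better extension or a modest number of additional reference domains cannot remove this restriction. Polynomial dependence on the design does remove it, with a degree independent of the number of variables.

These are worst-case statements, and they do not conflict with the experiments in [1]. Several limitations remain:

- The one-variable degree bounds differ by logarithmic factors.
- Our proof gives a very large $p(K)$, and we do not know whether it can be polynomial in $K$.
- The constructed maps are bi-Lipschitz, as in finite element practice, and need not be $C^1$.
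- Theorem 3.3 assumes a speed bound, and its rectangle has length of order $LkN$. We have not optimized its exponents.

## Appendix A. Translating Obstacles

We surround a fixed obstacle by a closed surface that is repeatedly swept by moving obstacles. Some mesh point just reaches this surface, and it must then move away quickly.

### A.1 A Polynomial Inequality

We use two classical inequalities for a polynomial $f$ of degree at most $p$ [20].

- *Markov:* on an interval of length $l$, $\max|f'|\le(2p^2/l)\max|f|$.
- *Bernstein:* for $\zeta\in\mathbb C$, $|f(\zeta)|\le e^{pG(\zeta)}\max_{[-1,1]}|f|$, where $G(\zeta)=\log|\zeta+\sqrt{\zeta^2-1}|\ge0$.

Since $G=0$ on $[-1,1]$ and $|\nabla G|=|\zeta^2-1|^{-1/2}$ elsewhere, we have $G(\zeta)\le2|\operatorname{Im}\zeta|$ when $|\operatorname{Re}\zeta|\le3/4$.

**Lemma A.1.** *Let $f$ be a real polynomial of degree at most $p$. Suppose $|f|\le1$ on $I=[-\frac12,\frac12]$ and $|f|\le D$ on $[-1,1]$, where $D\ge e$. Then $|f'|\le Cp\min\{p,\log D\}$ on $I$.*

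*Proof.* Put $\lambda=\log D$. If $p\le4\lambda$, Markov's inequality suffices.

Otherwise, set $\rho=\lambda/p<1/4$ and fix $s_0\in I$. Bernstein's inequality gives $|f|\le D^3$ on the disk $|\zeta-s_0|\le\rho$. Let $f_n$ be the Taylor polynomial of $f$ at $s_0$ of degree $n=\lceil5\lambda\rceil$. Cauchy's estimates give $|f-f_n|\le D^32^{-n}\le1$ for $|\zeta-s_0|\le\rho/2$.

Some interval of length $\rho/2$ with endpoint $s_0$ lies in $I$, and $|f_n|\le2$ there. Markov's inequality yields

$$|f'(s_0)|=|f_n'(s_0)|\le8n^2/\rho\le288\,p\lambda.\qquad∎$$

### A.2 Proof of Theorem 3.1

*Construction.* Set $T=K/9$, $R=2T+11$ and $\Pi_ix=x-x_ie_i$. For $t\in[-T,T]$ and integers $j$ with $|8j|\le T+5$, define the *cores*

$$\{x:\ x_1=t+8j,\ |\Pi_1x|=1\},\qquad\{x:\ x_2=t+8j+4,\ |\Pi_2x|=1\}.$$

Each core is a pair of points if $d=2$ and a circle if $d=3$. The obstacles in the cell $(-R,R)^d$ are the closed $1/4$-neighborhoods of the cores and of the origin.

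Join $d_z$ cells in a row to form a box, and take $t=Tz_i$ in cell $i$. Let $\Omega_z$ be the box with all obstacles removed.

*Distortion.* If $y$ lies on a core of the first type and $y'$ on a core of the second, then $|y_1|+|y_2'|\ge4$ and $|y_2|,|y_1'|\le1$. Hence $|y-y'|\ge1$. Distinct cores of the same type are at least $8$ apart, and every core is at least $1$ from the origin.

The obstacles therefore stay at least $1/2$ from each other and from the cell boundaries, and $\Omega_z$ is connected. Between two designs, each obstacle translates by at most $2T$. The distortion is thus at most $1+8T\le K$.

*The swept surface.* Define the norm $\|x\|_*=\max\{|\Pi_1x|,|\Pi_2x|\}$, which dominates $\|x\|_\infty$. A point with $\|y\|_*=1$ lies on one of the cylinders $|\Pi_ix|=1$. Hence every subinterval of $[-T,T]$ of length $8$ contains a value of $t$ at which $y$ lies on a core.

*A trapped trajectory.* Take $z,z'\in Z'$, and parametrize the segment between them affinely as $z(s)$, $s\in[-1,1]$. Choose $i$ with $|z_i-z_i'|=\|z-z'\|_\infty$, and center the coordinates in cell $i$. In this cell, $t$ changes with $s$ at the rate $\tau=T\|z-z'\|_\infty/2$. We may assume $\tau\ge8$, since otherwise the claimed bound holds.

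By Lagrange interpolation in $s$, the map $(s,X)\mapsto\chi_{z(s)}(X)$ is continuous. So is

$$X\mapsto\max_{s\in I}\|\chi_{z(s)}(X)\|_* .$$

This function is at most $1/4$ on the boundary of the central obstacle and exceeds $1$ on the outer wall. By connectedness, it equals $1$ at some point $X$.

Write $x(s)=\chi_{z(s)}(X)$, and choose $s_*\in I$ with $\|x(s_*)\|_*=1$. There is an $s\in I$ with $|s-s_*|\le8/\tau$ at which the point $x(s_*)$ lies on a core. Since $x(s)\in\overline\Omega_{z(s)}$, we have $|x(s)-x(s_*)|\ge1/4$. Therefore

$$\max_I|x'|\ge\tau/32.$$

Each coordinate of $x$ is bounded by $1$ on $I$ and by $2d_zR$ on $[-1,1]$. Lemma A.1 gives $\tau\le Cp\min\{p,\log(d_zK)\}$, as required. ∎

## Appendix B. Designed Top Boundaries

### B.1 Folds

Fix a smooth function $h:\mathbb R\to[0,1]$ that vanishes outside $(0,4)$. Let it take the values $0,1,0,1,0$ at $0,1,2,3,4$ and be strictly monotone between consecutive ones. Let $\nu\ge4$, and let $F:[0,1]\to[-1,1]$ be smooth with $F(0)=0$.

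The reference rectangle has height $4$, with its top side on $x_2=0$. A *fold* has a base point on that side and a *driver* $\ell\in\mathbb R^{d_z}$ with $\|\ell\|_1=1$. In coordinates centered at the base point, it displaces $(X_1,0)$ by

$$t\,g(X_1),\qquad t=\ell\cdot z,\qquad g(X_1)=\big(F(h(\nu X_1)),\,h(\nu X_1)\big).$$

The deformed fold stays in $[-1,2]\times[-1,1]$. We place base points at least $10$ from each other and from the corners.

**Lemma B.1.** *A family of such folds has distortion at most $C\nu(1+\operatorname{Lip}F)^2$.*

*Proof.* Consider two points of the top side that are moved by no fold other than a given one. Write $\Delta$ for differences between the two points. Their deformed difference is $\Delta_t=(\Delta X_1,0)+t\Delta g$, so

$$|\Delta_t|\,|\Delta g|\ge|\det(\Delta_t,\Delta g)|=|\Delta X_1|\,|\Delta h|\ge\frac{c\,|\Delta g|^2}{\nu(1+\operatorname{Lip}F)^2}.$$

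Together with $|\Delta_{t'}|\le|\Delta_t|+2|\Delta g|$, this proves the bound for such pairs. Every other pair is either fixed, or stays at least $1$ apart while moving a bounded distance. ∎

For $t\ne0$, introduce coordinates near a fold by

$$\eta=x_2/t\in[0,1],\qquad\xi=x_1-tF(\eta).$$

The deformed boundary is the graph $\eta=h(\nu\xi)$. The domain lies on the side $\eta<h(\nu\xi)$ if $t>0$, and on the side $\eta>h(\nu\xi)$ if $t<0$.

**Lemma B.2.** *Consider a mesh motion defined at designs $z^\pm$ with $\ell\cdot z^\pm=\pm\tau$, where $\tau>0$. There is a point $X$ whose image has $\eta=1/3$ at $z^+$ and $\eta=2/3$ at $z^-$. Along any path of designs starting at $z^+$ or $z^-$, its image satisfies $0<\xi<3/\nu$ for as long as it moves continuously, $t\neq0$ and $0<\eta<1$.*

*Proof.* Choose $P_1,\dots,P_4$ as follows:

- $h(\nu P_1)=h(\nu P_3)=1/3$, with $\nu P_1\in(0,1)$ and $\nu P_3\in(1,2)$;
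- $h(\nu P_2)=h(\nu P_4)=2/3$, with $\nu P_2\in(1,2)$ and $\nu P_4\in(2,3)$.

Then $P_1<P_2<P_3<P_4$.

The segment $\{\eta=1/3,\ P_1\le\xi\le P_3\}$ lies in $\overline\Omega_{z^+}$. Its preimage under $\chi_{z^+}$ is an arc in the rectangle from $(P_1,0)$ to $(P_3,0)$. Likewise, the segment $\{\eta=2/3,\ P_2\le\xi\le P_4\}\subset\overline\Omega_{z^-}$ pulls back to an arc from $(P_2,0)$ to $(P_4,0)$. The endpoints interlace, so the two arcs meet at some point $X$.

While $0<\eta<1$, the closed domain misses the curves $\xi=0$ and $\xi=2/\nu$ if $t>0$. It misses $\xi=1/\nu$ and $\xi=3/\nu$ if $t<0$. In each case the image of $X$ starts between the two curves and cannot cross them. ∎

### B.2 Proof of Proposition 2.1

Use one fold with $F(\eta)=\eta^2$ and $t=z$. Lemma B.1 bounds the distortion.

Let $x(t)$ be the affine trajectory of the point from Lemma B.2. Its heights at $\pm\tau$ force $x_2(t)=t/2-\tau/6$. Thus $0<\eta<1$ for $t\in(\tau/3,\tau]$, and by continuity $0\le\xi\le3/\nu$ on $[\tau/3,\tau]$.

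Now $\xi=x_1-x_2^2/t$ is an affine function minus $\tau^2/(36t)$. Hence

$$\frac{\tau}{36}=\big|\xi(\tau/3)-2\xi(2\tau/3)+\xi(\tau)\big|\le\frac6\nu.\qquad∎$$

### B.3 Oscillating Folds

From now on $\nu$ is an integer and $F(\eta)=\sin(2\pi\nu\eta)$, extended by zero outside $[0,1]$. Lemma B.1 gives distortion at most $C\nu^3$. Define the kink

$$r(t)=\frac t2-\frac{|t|}6 .$$

**Lemma B.3 (Forced kink).** *Let $L\ge2$ and $\nu\ge8L$. For any mesh motion over $Z$ with speed at most $L$, and any fold with driver $\ell$, there is a point $X$ such that*

$$\sup_{z\in Z}|e_2\cdot\chi_z(X)-r(\ell\cdot z)|\le40L^2/\nu.$$

*Moreover, $\chi_0(X)$ lies within $L+2$ of the base point.*

*Proof.* Apply Lemma B.2 with $z^\pm=\pm\operatorname{sign}\ell$ and $\tau=1$. The point $\chi_{z^+}(X)$ is within $2$ of the base point, which gives the last assertion.

Set $\delta=8L/\nu$, and first suppose $t_*=\ell\cdot z\ge\delta$. Along the segment from $z^+$ to $z$ we have $t\ge t_*$, and the image of $X$ travels a length of at most $2L$.

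Consecutive extrema of $F$ are $1/(2\nu)$ apart. While $0<\eta<1$, a passage from one extremum to the next changes $x_1=\xi+tF(\eta)$ by at least $2t_*-3/\nu\ge t_*$. A change of size $\lambda$ in $\eta$ requires at least $2\nu\lambda-2$ successive passages. Hence $(2\nu\lambda-2)t_*\le2L$, and

$$\lambda\le\frac{2L}{\nu t_*}\le\frac14.$$

Since $\eta$ starts at $1/3$, it cannot leave $(0,1)$. The estimate therefore holds on the whole segment and gives

$$|e_2\cdot\chi_z(X)-t_*/3|\le2L/\nu.$$

If $t_*\le-\delta$, the same argument from $z^-$ gives this bound with $2t_*/3$ in place of $t_*/3$. In both cases the target is $r(t_*)$.

If $|t_*|<\delta$, move from $z$ toward $z^+$ until $t=\delta$. This changes the design by at most $4\delta$ and changes $r$ by at most $\delta$. The error at $z$ is therefore at most $4L\delta+2L/\nu+\delta\le40L^2/\nu$. ∎

**Lemma B.4 (A well-behaved motion).** *A family of oscillating folds has a mesh motion over $Z$ with speed at most $2$ and $\operatorname{Lip}\chi_z^{\pm1}\le C\nu^3$.*

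*Proof.* For each fold we construct homeomorphisms $\chi_t$ of the plane that equal the identity outside $[-4,4]\times[-3,3]$. These boxes are disjoint and miss the other three sides of the rectangle, so the motions can be combined.

Since $\operatorname{Lip}g\le C\nu^2$, there is $t_0=c/\nu^2<1$ such that

$$\chi_t(X)=X+t(1-|X_2|)_+\,g(X_1),\qquad|t|\le t_0,$$

differs from the identity by a $1/2$-Lipschitz map. Its speed is at most $\sqrt2$.

Let $\vartheta$ be the piecewise linear function that equals $1$ on $[-2,2]$ and $0$ outside $[-4,4]$. Let $\psi$ be the piecewise linear hat with values $0,1,0$ at $0,t_0,t_0+2$. For $t\in[t_0,1]$, set $\chi_t=V_t\circ H_t\circ\chi_{t_0}$, where

$$H_t(x)=x+(t-t_0)\vartheta(x_1)F(x_2/t_0)\,e_1,\qquad V_t(x)=x+(t-t_0)\vartheta(x_1)\psi(x_2)\,e_2 .$$

Each of these maps changes one coordinate, and has derivative at least $1/2$ in that coordinate. They are therefore bi-Lipschitz homeomorphisms. Substitution shows that $\chi_t(X_1,0)=(X_1,0)+tg(X_1)$.

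The two components of $\partial_t\chi_t$ are bounded by $1$ and $3/2$, so the speed is below $2$. The Jacobian of $V_t\circ H_t$ has norm at most $C\nu^3$ and determinant at least $1/4$. Its inverse thus also has norm at most $C\nu^3$.

For $t\le-t_0$, start from $\chi_{-t_0}$. Replace $t-t_0$ by $t+t_0$, and replace $x_2$ by $-x_2$ inside $F$ and $\psi$. ∎

### B.4 Proof of Theorem 3.3

*Choice of folds.* Set $\epsilon=1/(1200k^2)$ and $\nu=\lceil40L^2/\epsilon\rceil$. Then $\nu^3\le C(Lk)^6$, so Lemmas B.1 and B.4 will give the distortion bound and part 1.

Write $z=(y,\zeta)$ with $\zeta\in\mathbb R$, and define

$$W=\{\omega\in\mathbb N_0^{d_z-1}:1\le\|\omega\|_1\le k\},\qquad Z_*=\{z\in Z:\|y\|_\infty\le\zeta,\ \zeta\ge1/2\}.$$

We have $|W|=N$, and $Z_*$ has uniform probability $(1-2^{-d_z})/(2d_z)\ge1/(4d_z)$.

Let $\operatorname{tri}$ be the piecewise linear interpolant of $\cos\pi s$ at the integers. It differs from $\cos\pi s$ by less than $1/4$. For $\omega\in W$ and $z\in Z_*$,

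$$(-1)^k\,\zeta\operatorname{tri}(\omega\cdot y/\zeta)=\zeta_+-2(\omega\cdot y+k\zeta)_+-4\sum_{j=1}^{2k-1}(-1)^j\big(\omega\cdot y+(k-j)\zeta\big)_+ .$$

The $2k+1$ linear forms here have coefficient vectors of $\ell_1$ norm at most $2k$. Normalize them and use $t_+=-r(t)-2r(-t)$. This gives

$$\zeta\operatorname{tri}(\omega\cdot y/\zeta)=\sum_{j=1}^{4k+2}\alpha_{\omega j}\,r(\ell_{\omega j}\cdot z),\qquad\|\ell_{\omega j}\|_1=1,\qquad\sum_j|\alpha_{\omega j}|\le72k^2 .$$

Give each pair $(\omega,j)$ its own fold with driver $\ell_{\omega j}$. Space the base points $10L$ apart and $10L$ from the corners, so that $|\Omega_0|\le CLkN$.

*Part 2.* For a motion of speed at most $L$, let $X_{\omega j}$ be the points from Lemma B.3. Define $G_\omega(v)=\sum_j\alpha_{\omega j}v(X_{\omega j})$. Since $72k^2\epsilon\le1/8\le\zeta/4$, the function $u(z)=e_2\cdot\chi_z$ satisfies

$$|G_\omega(u(z))-\zeta\cos(\pi\omega\cdot y/\zeta)|\le\zeta/2\qquad(z\in Z_*).\tag{4}$$

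Fix $\zeta$, and give the slice $\|y\|_\infty\le\zeta$ the uniform probability measure. The cosines in (4) have squared norm $1/2$ and are orthogonal to each other and to the constants. If $S$ has dimension at most $M+1$ and contains the constants, Bessel's inequality gives

$$\sum_{\omega\in W}\operatorname{dist}\big(\cos(\pi\omega\cdot y/\zeta),S\big)^2\ge\frac{N-M}2.\tag{5}$$

For a motion with $M$ modes, all the functions $G_\omega(u(\cdot))$ lie in one such space. Equations (4) and (5) with $\zeta=1$ give $(N-M)/2\le N/4$. Hence $M\ge N/2$.

*Part 3.* Note that $\gamma_0\ge1$, because the bottom side is fixed. Replace evaluation at $X_{\omega j}$ by the average over

$$U_{\omega j}=\Omega_0\cap B(X_{\omega j},\epsilon/\gamma_0).$$

This adds at most $\epsilon$ to each error from Lemma B.3. Since $144k^2\epsilon\le1/8$, equation (4) still holds.

Each $U_{\omega j}$ has area at least $\pi\epsilon^2/(4\gamma_0^2)$. These sets are disjoint, because their images under $\chi_0$ lie within $L+3$ of distinct base points. The Cauchy–Schwarz inequality gives

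$$\sum_\omega|G_\omega(v)|^2\le Ck^8\gamma_0^2\,\|v\|_{L^2(\Omega_0)}^2.\tag{6}$$

We may replace $u_\theta$ by the orthogonal projection of $u$ onto the given affine subspace. On each slice, the functions $G_\omega(u_\theta(\cdot))$ then lie in a space $S$ as in (5), with $M\le N/4$. By (4), (5) and the triangle inequality,

$$\Big(\sum_\omega\mathbb E_y|G_\omega(u-u_\theta)|^2\Big)^{1/2}\ge\zeta\sqrt N\Big(\sqrt{3/8}-\tfrac12\Big)\ge\frac{\sqrt N}{20}.$$

Square this, integrate over the slices of $Z_*$, and apply (6). We obtain

$$\mathbb E\|u-u_\theta\|^2_{L^2(\Omega_0)}\ge \frac{cN}{d_zk^8\gamma_0^2}.$$

Dividing by $|\Omega_0|\le CLkN$ completes the proof. ∎

## Appendix C. Universal Extension Results

### C.1 A Linear Extension Operator

We use the following result [17, 18]. There are constants $c_0,\alpha>0$, depending only on $d$, such that every nonempty compact set $S\subset\mathbb R^d$ carries a probability measure $\sigma$ with

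$$0<\sigma(B(P,\lambda r))\le c_0\lambda^\alpha\,\sigma(B(P,r))\qquad(P\in S,\ r>0,\ \lambda\ge1).\tag{7}$$

Put $q=\alpha+2$ and $\rho(X)=\operatorname{dist}(X,S)$. For $X\notin S$, let $\pi_X$ be the probability measure whose density $w(X,P)$ with respect to $\sigma$ is proportional to $|X-P|^{-q}$. Define

$$E_\sigma f(X)=\int f\,d\pi_X\quad\text{off }S,\qquad E_\sigma f=f\quad\text{on }S.$$

**Lemma C.1.** *For any measure satisfying (7), there is $C_0=C_0(c_0,\alpha)\ge1$ such that*

$$\int|X-P|\,d\pi_X(P)\le C_0\rho(X),\qquad|\nabla_Xw|\le\frac{2q}{\rho}\,w,\qquad\operatorname{Lip}(E_\sigma f)\le C_0\operatorname{Lip}f .$$

*Proof.* Let $P_0\in S$ be nearest to $X$, and put $\sigma_0=\sigma(B(P_0,\rho))$. The normalizing integral is at least $(2\rho)^{-q}\sigma_0$. The shell $2^j\rho\le|X-P|<2^{j+1}\rho$ has mass at most $c_02^{(j+2)\alpha}\sigma_0$. Summing $|X-P|^{1-q}$ over these shells proves the first bound. Logarithmic differentiation proves the second.

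The first bound gives $|E_\sigma f(X)-f(P_0)|\le(C_0+1)\rho\operatorname{Lip}f$, so the extension is continuous. Off $S$, the first two bounds control

$$\nabla E_\sigma f=\int\big(f-f(P_0)\big)\otimes\nabla_Xw\,d\sigma$$

by a constant times $\operatorname{Lip}f$. For the global Lipschitz bound, split a segment at its first and last points in $S$, and enlarge $C_0$. ∎

### C.2 Proof of Theorem 3.2(1)

Set $\Lambda=C_0K$. For $\bar z\in Z$, let $E$ be the extension operator for $S=\varphi_{\bar z}(\Gamma)$. By (2), if $\|z-\bar z\|_\infty\le1/(2\Lambda)$, then

$$\mathrm{id}+E\big(b_{z-\bar z}\circ\varphi_{\bar z}^{-1}\big)\tag{8}$$

differs from the identity by a $1/2$-Lipschitz map. It is therefore a bi-Lipschitz homeomorphism of $\mathbb R^d$. It is affine in $z$, and it sends $\varphi_{\bar z}(P)$ to $\varphi_z(P)$.

Finitely many such steps from $0$ to $\bar z$ give a fixed bi-Lipschitz extension of $\varphi_{\bar z}$. Composing (8) with that extension gives the required motion. ∎

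### C.3 Proof of Theorem 3.2(2)

We smooth a piecewise affine motion in the design variable. Relative stretching may grow exponentially, so the smoothing kernel must decay exponentially.

**Lemma C.2.** *For $n=2^J$ with $J\ge1$, there is an even trigonometric polynomial $\kappa$ of degree at most $Jn$ such that*

$$\int_{-\pi}^\pi\kappa=1,\qquad0\le\kappa(v)\le2n\,e^{-n|v|/10}\quad(|v|\le\pi).$$

*Proof.* For $|v|\le\pi$, the function $f_m(v)=\big|m^{-1}\sum_{l=0}^{m-1}e^{ilv}\big|^2$ satisfies

$$1-m^2v^2/12\le f_m(v)\le\min\{1,\pi^2/(mv)^2\}.$$

Set $\kappa_0=\prod_{j=1}^J(f_{2^j})^{2^{J-j}}$, which has degree at most $Jn$. The lower bounds give $\kappa_0\ge1-n^2v^2/6$, and hence $\int\kappa_0\ge1/n$.

If $|v|\ge2\pi/n$, choose $j\in\{1,\dots,J\}$ with $2\pi\le2^j|v|<4\pi$. The $j$th factor gives

$$\kappa_0(v)\le4^{-n|v|/(4\pi)}\le e^{-n|v|/10}.$$

For smaller $|v|$, we have $\kappa_0\le1\le2e^{-n|v|/10}$. Normalizing $\kappa_0$ proves the lemma. ∎

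*A piecewise affine motion.* Starting at $0$, take steps (8) of length $\delta=1/\lceil2\Lambda\rceil$ in both directions, including one step beyond $\pm1$. This gives bi-Lipschitz homeomorphisms $\psi_s$ of $\mathbb R^d$, for $|s|\le1+\delta$, with $\psi_s=\mathrm{id}+sb_1$ on $\Gamma$.

Fix $X,Y$, and put $\Delta(s)=\psi_s(X)-\psi_s(Y)$. On the step starting at $s_j$, we have $|\Delta'(s)|\le\Lambda|\Delta(s_j)|\le2\Lambda|\Delta(s)|$. Gronwall's inequality gives

$$|\Delta(s')-\Delta(s)|\le\big(e^{2\Lambda|s-s'|}-1\big)|\Delta(s)|.\tag{9}$$

*Smoothing.* Let $n$ be the least power of two that is at least $6400\Lambda$. Lemma C.2 gives

$$\int_{-\pi}^\pi\kappa(v)\big(e^{4\Lambda|v|}-1\big)\,dv\le\frac{3200\Lambda}n\le\frac12.\tag{10}$$

Let $a=\int\kappa(v)\cos v\,dv$. By (10), $1-a\le\int\kappa(v)|v|\,dv\le1/(8\Lambda)$, so $1\le1/a\le1+\delta\le2$. For $z=\cos\theta$, define

$$\chi_z(X)=\int_{-\pi}^\pi\kappa(v)\,\psi_{\cos(\theta-v)/a}(X)\,dv .$$

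This is an even trigonometric polynomial in $\theta$. It is therefore a polynomial in $z$ of degree at most $Jn\le CK\log(2K)$. By the choice of $a$, it equals $\varphi_z$ on $\Gamma$.

Equations (9) and (10) give

$$|\chi_z(X)-\chi_z(Y)-\Delta(z/a)|\le\tfrac12|\Delta(z/a)|.$$

Thus $\chi_z\circ\psi_{z/a}^{-1}$ differs from the identity by a $1/2$-Lipschitz map, and $\chi_z$ is a bi-Lipschitz homeomorphism of $\mathbb R^d$. Finally, replace $\chi_z$ by $\chi_z\circ\chi_0^{-1}$. ∎

### C.4 Proof of Theorem 3.2(3)

We take a number of small steps that depends only on $K$, and replace each step by a polynomial operation. Only two functions of one real variable need to be approximated, which is why $d_z$ does not enter.

Fix a measure $\sigma$ satisfying (7) on $S=\Gamma$. Below, $E$, $\pi_X$ and $\rho$ refer to this measure.

*The exact step.* Let $z,z'\in Z$, and let $\chi:\mathbb R^d\to\mathbb R^d$ be a bi-Lipschitz extension of $\varphi_{z'}$. The pushforward $\sigma'$ of $\sigma$ under $\varphi_{z'}$ satisfies (7) with $c_0K^{2\alpha}$ in place of $c_0$. By Lemma C.1 and (2), the field

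$$V=\big[E_{\sigma'}(b_z\circ\varphi_{z'}^{-1})\big]\circ\chi$$

extends $b_z$ and satisfies

$$|V(X)-V(Y)|\le C_1|\chi(X)-\chi(Y)|.\tag{11}$$

The constant $C_1$ depends only on $K$, and in particular not on the interior distortion of $\chi$. Set $n=\lceil2(C_1+1)\rceil$ and $B=2^n$. For the rest of the proof, assume that $\chi$ is $B$-bi-Lipschitz, and let constants depend on $K$.

*Reduction to scalar functions.* For $X\notin\Gamma$ and $P\in\Gamma$, put

$$\lambda(X,P)=\frac{|\chi(X)-\chi(P)|^2}{|X-P|^2}\in[B^{-2},B^2].$$

It satisfies $|\nabla_X\lambda|\le4B^2/\rho$ almost everywhere. For $f\in C^1([B^{-2},B^2])$, define

$$I_f(X)=\int f(\lambda)\,d\pi_X,\qquad J_f(X)=\int\big(b_z(P)-Eb_z(X)\big)f(\lambda)\,d\pi_X(P).$$

With $f_0(s)=s^{-q/2}$, the definition of $V$ becomes

$$V=Eb_z+J_{f_0}/I_{f_0},\qquad B^{-q}\le I_{f_0}\le B^q .$$

Since $Eb_z$ is $C_0K$-Lipschitz and equals $b_z$ on $\Gamma$, we have $|b_z(P)-Eb_z(X)|\le C_0K|X-P|$. The first two bounds of Lemma C.1 and the product rule now give

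$$|I_f|+\rho|\nabla I_f|+\rho^{-1}|J_f|+|\nabla J_f|\le C\|f\|_{C^1}\tag{12}$$

almost everywhere off $\Gamma$.

*The polynomial step.* Choose a polynomial $f$ within $\epsilon$ of $f_0$ in $C^1([B^{-2},B^2])$. Choose a polynomial $g$ within $\epsilon$ of $s\mapsto1/s$ in $C^1([B^{-q}/2,\,2B^q])$. If $\epsilon\le B^{-q}/2$, then $I_f$ lies in the latter interval. Define

$$\widetilde V[\chi,z]=Eb_z+g(I_f)J_f\quad\text{off }\Gamma,\qquad\widetilde V[\chi,z]=b_z\quad\text{on }\Gamma.$$

Both $I_f$ and $J_f$ are linear in $f$. Applying (12) to $f_0$ and $f-f_0$, together with the chain rule, gives

$$\rho^{-1}|\widetilde V-V|+|\nabla(\widetilde V-V)|\le C\epsilon .$$

The difference $\widetilde V-V$ is thus continuous, locally Lipschitz off $\Gamma$, and zero on $\Gamma$. As in Lemma C.1, it is $C\epsilon$-Lipschitz on $\mathbb R^d$.

Fix $\epsilon$, depending only on $K$, so that also $C\epsilon B\le1$. Then $\widetilde V$ satisfies (11) with $C_1+1$ in place of $C_1$. The polynomials $f$ and $g$ depend only on $K$ and $d$.

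*Iteration.* Set

$$\chi^0_z=\mathrm{id},\qquad\chi^{j+1}_z=\chi^j_z+\frac1n\widetilde V[\chi^j_z,z]\qquad(0\le j<n).$$

Each step multiplies the distance between any two image points by a factor in $[1/2,3/2]$. By induction, $\chi^j_z$ is a $2^j$-bi-Lipschitz extension of $\varphi_{jz/n}$, so the assumptions on $\chi$ hold at every step.

If $\chi^j_z$ has degree at most $p_j\ge1$ in $z$, then $\lambda$ has degree at most $2p_j$. Hence $\chi^{j+1}_z$ has degree at most

$$p_{j+1}=p_j+2p_j(\deg f)(1+\deg g).$$

After $n$ steps, the degree is bounded in terms of $K$ alone, since $d\in\{2,3\}$. The map $\chi_z=\chi^n_z$ is bi-Lipschitz, extends $\varphi_z$, and equals the identity at $z=0$. ∎
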